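\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dist}{\mathrm{d_H}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\Sm}{\mathrm{S}}
\newcommand{\one}{\mathbf 1}

\title{A short proof of sub-Gaussian deviations\\ for differentially private medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avella-Medina and Brunel gave sub-Gaussian deviation bounds for two randomized medians, one based on smooth sensitivity and one on propose-test-release. We derive both bounds from one observation. The two mechanisms are controlled by the averages of the sample spacings taken outward from the median, and by symmetry the largest of these averages obeys the tail bound of a single spacing, up to a constant factor. The resulting proof is short, recovers the original constants and removes a logarithm of the sample size. The original statements need three corrections, and we give a counterexample for each.

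\medskip
\noindent\textbf{Keywords:} Differential privacy, Median, Sub-Gaussian deviations, Spacings.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} requires that the law of a released statistic change little when one record is replaced. It is usually enforced by adding noise proportional to the largest effect that a record can have. For the median of unbounded data this effect is infinite, although it is of order $1/n$ on a typical sample. Smooth sensitivity \cite{NRS} and propose-test-release \cite{DL} are the two classical ways of exploiting this difference.

Avella-Medina and Brunel \cite{AB} analyzed both mechanisms for a density that is bounded below near its median. Their main results, Theorems 3 and 4 of \cite{AB}, bound the error by the sub-Gaussian deviation of the empirical median plus a privacy cost of smaller order. They later sharpened the propose-test-release bound \cite{BA}, and Tzamos, Vlatakis-Gkaragkounis and Zadik \cite{TVZ} found the optimal rate under pure privacy with a different estimator. In this paper we give one short proof for the two theorems of \cite{AB}.

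\subsection{Motivation}

Both theorems rest on showing that the order statistics near the median are close together. The proof in \cite{AB} starts from the exact formula for the smooth sensitivity. It then bounds every central spacing separately and takes a union bound, which costs a factor $\log n$. More recently, Iverson, Kamath, Mouzakis and Smith \cite[Appendix B]{IKMS} bounded the sum of $k$ central spacings by Chernoff's method. That estimate concerns one $k$ at a time, whereas the smooth sensitivity is a maximum over all $k$.

Neither a union bound over spacings nor a concentration inequality for their sums is needed. The spacings are exchangeable, and this alone reduces all values of $k$ at once to the case $k=1$.

\subsection{Our contributions}

\begin{itemize}
\item We introduce one random variable $G$, the largest average spacing seen from the median, and prove $\PP[G>t]\le 2e^{1-t}$ by a symmetry argument. Both deviation bounds follow from this inequality and one localization step. A two-line interlacing inequality replaces the formula for the smooth sensitivity, and it also gives the privacy of the test. Running the test requires no search.

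\item We recover the constants of \cite{AB}, subject to three corrections. The inequality in Theorem 3 of \cite{AB} is false when $\varepsilon>\frac8e\log(2/\delta)$. We prove it for $\varepsilon\le\frac32\log(2/\delta)$, which includes all $\varepsilon,\delta\le1$, as a consequence of a bound valid for every $\varepsilon$. In Theorem 4 of \cite{AB}, privacy requires a different test statistic, essentially the one computed in the appendix of that paper. Accuracy requires a lower bound on $n$, which is necessary up to a numerical factor. Section~\ref{sec:disc} contains the counterexamples.
\end{itemize}

Several ingredients are borrowed. The reduction to uniform variables and the localization by Hoeffding's inequality are those of \cite{AB}. The windows $W_k$ below appear in the formula of \cite{NRS}, and our test is the usual distance to a data set of high local sensitivity \cite{DL,Vad}. Linear growth of the order statistics away from the median is the condition that defines the typical set in \cite{TVZ}. The symmetry argument is the classical proof of Doob's inequality for averages of exchangeable variables; see \cite{MR} for background. For propose-test-release, the factor $\log n$ was already removed in \cite{BA}, under a sample size condition like ours. What we add is the use of the maximal inequality in this problem and the common proof that it permits.

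\section{Preliminaries}

\subsection{Definitions}

Throughout, $n\ge2$, $\varepsilon>0$ and $\delta\in(0,1]$. The order statistics of $x\in\R^n$ are $x_{(1)}\le\dots\le x_{(n)}$, extended by $x_{(i)}=-\infty$ for $i<1$ and $x_{(i)}=+\infty$ for $i>n$. As in \cite{AB}, the empirical median is $\hat m(x)=x_{(\ell)}$ with $\ell=\lfloor n/2\rfloor$. We write $\hat m_T(x)$ for its projection onto $[-T,T]$, which is also the median of the data truncated at level $T$. Two vectors are \emph{neighbors} if their Hamming distance $\dist$ is at most $1$.

\begin{definition}
A randomized map $\tilde h$ is $(\varepsilon,\delta)$-differentially private if $\PP[\tilde h(x)\in B]\le e^\varepsilon\PP[\tilde h(x')\in B]+\delta$ for all neighbors $x,x'$ and all measurable sets $B$.
\end{definition}

\begin{definition}
The local sensitivity and the $\beta$-smooth sensitivity of $h:\R^n\to\R$ are
\[
\LS_h(x)=\sup_{\dist(x,x')\le1}|h(x')-h(x)|,\qquad
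\Sm_h^{(\beta)}(x)=\sup_{x'\in\R^n}e^{-\beta\dist(x,x')}\LS_h(x').
\]
\end{definition}

\begin{definition}
For $k\ge1$, the largest width of a window of $k$ spacings containing the median is
\[
W_k(x)=\max\{x_{(j)}-x_{(i)}:\ i\le\ell\le j,\ j-i=k\}.
\]
We set $W_k(x)=0$ for $k\le0$, so that $W_k(x)$ is nondecreasing in $k\in\mathbb Z$.
\end{definition}

\subsection{Background}

The letters $Z,Z_1,Z_2$ denote Laplace variables with density $\frac12e^{-|u|}$, independent of each other and of the data. Thus $|Z|$ is standard exponential, and shifting $Z$ by $a$ changes the probability of any event by a factor of at most $e^{|a|}$. The proofs use only two other facts.

\begin{enumerate}
\item[(a)] If $N$ is binomial with $n$ trials and $\rho>0$, each of the events $N\ge\E N+n\rho$ and $N\le\E N-n\rho$ has probability at most $e^{-2n\rho^2}$ \cite{Hoe}.
\item[(b)] For $n$ iid uniform variables on $[0,1]$, the scaled spacings $n(U_{(i+1)}-U_{(i)})$ are exchangeable. Each exceeds $u\in[0,n]$ with probability $(1-u/n)^n$ \cite{Pyke}, and hence exceeds any real $u$ with probability at most $e^{-u}$.
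\end{enumerate}

\section{Median estimation}

We work under the assumption of \cite{AB}.

\begin{assumption}\label{ass}
The sample $X=(X_1,\dots,X_n)$ is iid with cdf $F$, median $m$, and a density that is at least $L>0$ on $[m-r,m+r]$, where $r>0$.
\end{assumption}

This forces $Lr\le1/2$. Given a confidence level $\alpha\in(0,1]$, we write
\[
\lambda=\log(8/\alpha)>2,\qquad \rho=\sqrt{\lambda/(2n)}.
\]
The sub-Gaussian term in both theorems equals $2\rho/L$.

\subsection{Calibration by smooth sensitivity}

Let $\beta=\varepsilon/(2\log(2/\delta))$. The first estimator of \cite{AB} is
\[
\tilde m_T(x)=\hat m_T(x)+\frac{2Z}{\varepsilon}\,\Sm^{(\beta)}_{\hat m_T}(x).
\]
This is the mechanism of \cite{NRS}, which is $(\varepsilon,\delta)$-differentially private for $\varepsilon,\delta\in(0,1)$. Theorem 3 of \cite{AB} concerns its accuracy.

\begin{theorem}\label{thm:ss}
Let Assumption~\ref{ass} hold, with $|m|\le T$ and $\alpha\in[8e^{-nL^2r^2/4},1]$. Put $z=\log(4/\alpha)$ and $s=z+\log(2ez)$. With probability at least $1-\alpha$,
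\begin{equation}\label{eq:ss}
|\tilde m_T(X)-m|\le\sqrt{\frac{2\log(8/\alpha)}{nL^2}}
+\frac{e^{\beta}s^2\log(2/\delta)}{eL\varepsilon^2n}
+\frac{4T\log(4/\alpha)}{\varepsilon}\,e^{-\frac{\varepsilon Lrn}{4\log(2/\delta)}}.
\end{equation}
If $\varepsilon\le\frac32\log(2/\delta)$, and in particular if $\varepsilon\le1$, the middle term is at most
\begin{equation}\label{eq:old}
\frac{4\log(8/\alpha)\log(2/\delta)}{eL\varepsilon^2n}\Big(\log\lfloor Lrn/2\rfloor+\log(4/\alpha)\Big).
\end{equation}
\end{theorem}

With \eqref{eq:old} as its middle term, \eqref{eq:ss} is the inequality of \cite[Theorem 3]{AB}. The fraction bar in $\lfloor Lrn/2\rfloor$ is missing there, and we restore it from Lemma 2 of that paper.

\begin{proof}
The argument revolves around the random variable
\[
G=\max_{1\le j\le n,\ j\ne\ell}\ n\,\frac{F(X_{(j)})-F(X_{(\ell)})}{j-\ell}.
\]
We need three facts, which also serve for the second estimator. Each is proved in a few lines in the Appendix.

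\begin{lemma}\label{lem:win}
If $x,x'$ are neighbors, then $|\hat m(x')-\hat m(x)|\le W_1(x)$, and $W_k(x')\le W_{k+1}(x)$ for all $k\in\mathbb Z$.
\end{lemma}

\begin{lemma}\label{lem:max}
Under Assumption~\ref{ass}, $\PP[G>t]\le2e^{1-t}$ for all $t\in\R$.
\end{lemma}

\begin{lemma}\label{lem:loc}
Let Assumption~\ref{ass} hold and let $K\ge1$ be an integer with $\rho+(K+\frac12)/n\le Lr$. With probability at least $1-\alpha/2$,
\begin{equation}\label{eq:good}
|\hat m(X)-m|\le\frac{2\rho}{L}\qquad\text{and}\qquad W_k(X)\le\frac{kG}{Ln}\quad\text{for }1\le k\le K.
\end{equation}
\end{lemma}

The range of $\alpha$ gives $\rho\le Lr/\sqrt8$ and $Lrn\ge4\lambda/(Lr)\ge8\lambda>16$. Since $\frac1{\sqrt8}+\frac12+\frac3{32}<1$, Lemma~\ref{lem:loc} applies with $K=\lceil Lrn/2\rceil$.

Projection onto $[-T,T]$ is $1$-Lipschitz and fixes $m$. Hence $|\hat m_T(X)-m|\le|\hat m(X)-m|$. Also, if $\dist(X,x')=k$, Lemma~\ref{lem:win} gives $\LS_{\hat m_T}(x')\le W_1(x')\le W_{k+1}(X)$. We use this bound for $k<K$ and the trivial bound $2T$ for $k\ge K$. As $(k+1)e^{-\beta k}\le e^{\beta-1}/\beta$, on the event \eqref{eq:good} we obtain
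\begin{equation}\label{eq:S}
\Sm^{(\beta)}_{\hat m_T}(X)\le\frac{e^{\beta-1}G}{\beta Ln}+2Te^{-\beta Lrn/2}.
\end{equation}
By Lemma~\ref{lem:max} and independence,
\[
\PP\big[\,|Z|>z\ \text{ or }\ |Z|+G>s\,\big]\le e^{-z}+\int_0^z e^{-u}\,2e^{1-s+u}\,du=e^{-z}+2eze^{-s}=\frac\alpha2 .
\]
Outside this event, $|Z|\le z$ and $|Z|G\le s^2/4$. Multiplying \eqref{eq:S} by $2|Z|/\varepsilon$ proves \eqref{eq:ss}.

It remains to compare constants. Let $\mu=z+\log\lfloor Lrn/2\rfloor$. Since $\lfloor Lrn/2\rfloor\ge\lfloor4\lambda\rfloor\ge\max(4z,8)$, we have $\mu\ge\log32$ and $s\le\mu+\log(e/2)\le\frac{11}{10}\mu$. Since $1+\log z\le z/2+\log2\le\frac23\lambda$, we have $s=\lambda+1+\log z\le\frac53\lambda$. The ratio of the middle term of \eqref{eq:ss} to \eqref{eq:old} is therefore $e^\beta s^2/(4\lambda\mu)\le\frac{11}{24}e^\beta$, which is less than $1$ for $\beta\le3/4$.
\end{proof}

\subsection{Calibration by propose-test-release}

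Fix $\eta>0$ and write $\perp$ for the absence of a reply. The second estimator inspects the windows of one random size:
\begin{equation}\label{eq:ptr}
\kappa=\Big\lfloor1+\frac{\log(2/\delta)-Z_1}{\varepsilon}\Big\rfloor,\qquad
\tilde m(x)=\begin{cases}\hat m(x)+\eta Z_2/\varepsilon&\text{if }W_\kappa(x)\le\eta,\\ \perp&\text{otherwise.}\end{cases}
\end{equation}
Equivalently, it replies when $\hat A_W(x)+Z_1/\varepsilon>1+\log(2/\delta)/\varepsilon$, where $\hat A_W(x)=\min\{k:W_k(x)>\eta\}$. The main text of \cite{AB} applies the same rule to
\[
\hat A(x)=\min\{\dist(x,x'):\ |\hat m(x')-\hat m(x)|>\eta\},
\]
while the algorithm in its appendix computes $\hat A_W-1$. The rule based on $\hat A$ is not private (Example~\ref{ex:priv}), but our deviation bound covers it too.

\begin{theorem}\label{thm:ptr}
The estimator $\tilde m$ is $(2\varepsilon,\delta)$-differentially private and is computable in time $O(n\log n)$. Let Assumption~\ref{ass} hold, let $\alpha\in[8e^{-nL^2r^2/2},1]$, and suppose that
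\begin{equation}\label{eq:size}
Lrn\ge2k_*+1,\qquad\text{where}\quad k_*=\frac{\log(2/\delta)+\log(8/\alpha)+\varepsilon}{\varepsilon}.
\end{equation}
If $\eta\ge k_*\log(20/\alpha)/(Ln)$, then with probability at least $1-\alpha$ the estimator replies and
\begin{equation}\label{eq:ptrbound}
|\tilde m(X)-m|\le\sqrt{\frac{2\log(8/\alpha)}{nL^2}}+\frac{\eta\log(8/\alpha)}{\varepsilon}.
\end{equation}
In particular, one may take $\eta=Ck_*\log(n)/n$ with $C=L^{-1}\big(1+\frac{\log(4/\alpha)}{\log(Lrn/2)}\big)$. The same deviation bound holds for the rule based on $\hat A$.
\end{theorem}

The last choice of $\eta$ is the one in \cite{AB}, and it turns \eqref{eq:ptrbound} into the inequality of \cite[Theorem 4]{AB}.

\begin{proof}
\emph{Privacy.} Let $x,x'$ be neighbors and let $p(x)=\PP[W_\kappa(x)\le\eta]$. By Lemma~\ref{lem:win}, $W_{\kappa-1}(x')\le W_\kappa(x)\le W_{\kappa+1}(x')$. Shifting $\kappa$ by $1$ amounts to shifting $Z_1$ by $\varepsilon$, so $p(x)\le e^\varepsilon p(x')$ and $1-p(x)\le e^\varepsilon(1-p(x'))$. Now
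\[
\PP[\tilde m(x)\in B]=p(x)\,\PP[\hat m(x)+\eta Z_2/\varepsilon\in B]+(1-p(x))\,\one_{\perp\in B}.
\]
If $W_1(x)\le\eta$, the two medians differ by at most $\eta$, and the first term is at most $e^{2\varepsilon}$ times its value at $x'$. Otherwise the first term is at most $p(x)=\PP[\kappa\le0]=\delta/4$. In both cases the second term is at most $e^\varepsilon$ times its value at $x'$.

\emph{Computation.} The width $W_\kappa(x)$ is $0$ for $\kappa\le0$ and infinite for $\kappa\ge\ell$. Otherwise it is found in one pass over the sorted data.

\emph{Accuracy.} The range of $\alpha$ gives $\rho\le Lr/2$, so by \eqref{eq:size} Lemma~\ref{lem:loc} applies with $K=\lfloor k_*\rfloor$. Except with probability at most $(\frac12+\frac{2e}{20}+\frac1{16}+\frac18)\alpha<\alpha$, we have \eqref{eq:good}, $G\le\log(20/\alpha)$, $Z_1\ge-\lambda$ and $|Z_2|\le\lambda$. Then $\kappa\le K$ and $W_\kappa(X)\le KG/(Ln)\le\eta$. The estimator therefore replies, and \eqref{eq:ptrbound} holds.

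For the last two claims, note that $Lrn\ge4\lambda>8$ and $n\ge2Lrn$, so that $LC\log n\ge\log(4n/\alpha)\ge\log(20/\alpha)$. Finally, $k$ changes keep the median in $[x_{(\ell-k)},x_{(\ell+k)}]$. Thus $\hat A\ge\hat A_W$, and the rule based on $\hat A$ replies, with the same value, whenever $\tilde m$ does.
\end{proof}

\section{Discussion on the original statements}\label{sec:disc}

The following examples explain our three departures from \cite{AB}. They play no part in the proofs.

\begin{example}[The rule based on $\hat A$ is not private]\label{ex:priv}
Let $x$ consist of $\ell-1$ copies of $-\eta$, one $0$, and $n-\ell$ copies of $\eta$. Its median is $0$ and stays in $[-\eta,\eta]$ under fewer than $\ell$ changes, so $\hat A(x)\ge\ell$. Obtain $x'$ by replacing $0$ with $\eta$. Its median is $\eta$, and one change moves it to $-\eta$, so $\hat A(x')=1$. Hence $\hat A$ does not have global sensitivity $1$. The probability of a reply is $\delta/4$ at $x'$, and it tends to $1$ at $x$ as $n\to\infty$. This contradicts $(2\varepsilon,\delta)$-privacy whenever $e^{2\varepsilon}\delta/4+\delta<1$. The statistic $\hat A$ is also the one used in \cite{BA}.
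\end{example}

\begin{example}[Condition \eqref{eq:size} is necessary up to a constant]
Let $\alpha<1/4$ lie in the range of Theorem~\ref{thm:ptr}. Take a density equal to $L$ on $I=[m-r,m+r]$, with any remaining mass at distance more than $\eta$ from $I$. When $\hat m(X)\in I$, the statistic $\hat A(X)$ is at most the number of observations in $I$, whose mean is $2Lrn$. By Lemma~\ref{lem:loc} with $K=1$ and Markov's inequality, $\hat A_W(X)\le\hat A(X)\le8Lrn$ with probability at least $1/2$. Either rule then returns $\perp$ with probability at least $\frac12\PP[Z_1\le\log(2/\delta)-8\varepsilon Lrn]$. This exceeds $\alpha$ unless
\[
Lrn\ge\frac1{8\varepsilon}\log\frac1{2\alpha\delta}.
\]
\end{example}

\begin{example}[The term \eqref{eq:old} is too small for large $\varepsilon$]
Fix $\varepsilon>\frac8e\log(2/\delta)$, that is, $\beta>4/e$, and choose $c\in(0,1/2)$ with $c^2>1/(e\beta)$. Take uniform data on $[-\frac12,\frac12]$, with $L=T=1$, $r=\frac12$ and $\lambda=n^{3/4}$, and let $n\to\infty$. By (b), both $|Z|$ and $n(X_{(\ell+1)}-X_{(\ell)})$ exceed $c\lambda$ with probability $e^{-(2c+o(1))\lambda}>\alpha$. The smooth sensitivity is at least $X_{(\ell+1)}-X_{(\ell)}$, so on this event the error is at least $2c^2\sqrt n/\varepsilon-\frac12$. The bound of \cite[Theorem 3]{AB} is only $(2+o(1))\sqrt n/(e\beta\varepsilon)$.
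\end{example}

In the remaining range $3/4<\beta\le4/e$, which requires $\varepsilon>1$, our proof gives \eqref{eq:old} up to the factor $\frac{11}{24}e^\beta<2$. We do not claim the exact constant there.

\section{Conclusion}

The two private medians of \cite{AB} are governed by the same windows $W_k$, and all the central windows are controlled by the single variable $G$. The tail bound for $G$ uses only exchangeability and the law of one spacing. It holds with any other rank in place of $\ell$, which makes it a natural tool for other private quantiles.

\appendix
\section*{Appendix: Proofs of the lemmas}

Since $F$ is continuous, the variables $U_i=F(X_i)$ are iid uniform on $[0,1]$, and $U_{(j)}=F(X_{(j)})$.

\subsection*{Proof of Lemma \ref{lem:win}}

If $x'$ is obtained by raising a coordinate of $x$, then $x_{(i)}\le x'_{(i)}\le x_{(i+1)}$ for all $i$. Taking $i=\ell$ gives the first claim. For $i\le\ell\le j$ we get $x'_{(j)}-x'_{(i)}\le x_{(j+1)}-x_{(i)}$, which gives the second. Lowering a coordinate is symmetric. \qed

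\subsection*{Proof of Lemma \ref{lem:max}}

For $1\le k\le n-\ell$, let $D_k=n(U_{(\ell+k)}-U_{(\ell+k-1)})$ and $M_k=(D_1+\dots+D_k)/k$. The $M_k$ are the ratios with $j>\ell$ in the definition of $G$. Let $\mathcal A_k$ be the event that $k$ is the \emph{last} index with $M_k>t$. Permuting $D_1,\dots,D_k$ changes none of $M_k,M_{k+1},\dots$, so it preserves $\mathcal A_k$. By exchangeability,
\[
\E[D_1\one_{\mathcal A_k}]=\E[M_k\one_{\mathcal A_k}]\ge t\,\PP[\mathcal A_k].
\]
Summing over $k$ gives $\E[(D_1-t)\one_{\mathcal A}]\ge0$ for $\mathcal A=\{\max_kM_k>t\}$. Hence, by (b),
\[
\PP[\mathcal A]\le\E[(D_1-t+1)\one_{\mathcal A}]\le\E[(D_1-t+1)_+]=\int_{t-1}^\infty\PP[D_1>u]\,du\le e^{1-t}.
\]
The same argument applies to the ratios with $j<\ell$. \qed

\subsection*{Proof of Lemma \ref{lem:loc}}

The hypothesis and $Lr\le1/2$ ensure that $1\le\ell-K$ and $\ell+K\le n$. Apply (a) to the number of $U_i$ below $j/n\pm\rho$. This shows that each of the inequalities $U_{(j)}<j/n+\rho$ and $U_{(j)}>j/n-\rho$ fails with probability at most $e^{-2n\rho^2}=\alpha/8$. We require the first for $j\in\{\ell,\ell+K\}$ and the second for $j\in\{\ell,\ell-K\}$. Since $|\ell/n-\frac12|\le\frac1{2n}\le\rho$, with probability at least $1-\alpha/2$ we have
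\[
|U_{(\ell)}-\tfrac12|\le2\rho,\qquad
F(m-r)\le\tfrac12-Lr<U_{(\ell-K)}\le U_{(\ell+K)}<\tfrac12+Lr\le F(m+r).
\]
Then $X_{(\ell-K)},\dots,X_{(\ell+K)}$ lie in $[m-r,m+r]$, where $F$ increases at rate at least $L$. Therefore $L|\hat m(X)-m|\le2\rho$, and for $\ell-K\le i\le\ell\le j\le\ell+K$,
\[
L\,(X_{(j)}-X_{(i)})\le(U_{(j)}-U_{(\ell)})+(U_{(\ell)}-U_{(i)})\le(j-i)\,G/n .
\]
This is \eqref{eq:good}. \qed

\end{document}
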